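# Sure Active Learning of Analytic Classifiers from One Seed per Cluster

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove global label bounds for actively learning the sign of a real analytic function $f(\theta,x)$ whose $p$ parameters and $n$ inputs range over compact sets. Sigmoid networks of any fixed architecture with bounded weights are an example. Labels are noiseless, unlabeled data are unlimited, and the support of the distribution is known. The target has margin constant $A$, and the learner starts with one labeled instance in each connected component of the part of the support where $|f|>A\epsilon$.

We show that error $\epsilon$ can be reached with probability one using $(1+o(1))\,p\log_2(1/(A\epsilon))$ labels when the support is a cube, ball, sphere or similar regular set. For an arbitrary distribution, $n$ times as many suffice. The bounds are uniform over targets, although their lower order terms depend on the model and the regular support and are not explicit. The coefficient $p$ cannot be lowered in general. The result fails for infinitely differentiable models and for ReLU networks with four hidden units.

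## 1 Introduction

Active learning can be exponentially cheaper than passive learning, but guarantees that hold uniformly over a hypothesis class are rare. An interval, or a cap of a sphere, can hide in any of about $1/\epsilon$ places, and the learner must search them all [Das05]. Thus the distribution-free theory gives no exponential savings for most classes of interest [HY15].

Friedman [Fri] showed that for halfspaces with a large margin this search is the only difficulty. Given one instance of each label and a sufficiently rich support, cutting planes reach error $\epsilon$ with $O(d\log(d/(A\epsilon)))$ labels, and do so with probability one. He asked whether the conditions on the support can be weakened, and whether a non-asymptotic analysis is possible for nonlinear hypotheses and for kernels.

The existing results for nonlinear parametric classes are of a different kind. The bounds of Balcan et al. [BHV10] have constants that depend on the target. The analysis of smooth classes in [Fri09, Mah11] is local to the target, and needs a smooth density and a nondegenerate parametrization. Zhu and Nowak [ZN22] obtain exponential savings for neural networks by allowing the classifier to abstain. Exactly labeling an arbitrary pool is hard for quadratics in two variables, even with derivative queries [BHYY22]. Synthesized queries are well understood for halfspaces [HKLM20, DKM24], but much less so for nonlinear classes [WD26].

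In this paper we show that search is the only difficulty for *every analytic model*. A nonlinear classifier can have several connected regions, so we start the learner with one labeled seed in each region where the score exceeds $A\epsilon$ in absolute value. We prove that for every $\nu>0$,

$$(1+\nu)\,p\log_2\frac1{A\epsilon}+C$$

labels surely suffice on regular supports (Theorem 10). This is about one label for each bit of the parameter vector. The constant $C$ depends on the model, the support and $\nu$, but not on the target, the density, $A$ or $\epsilon$. The model may be overparametrized and the decision boundary may be singular. For an arbitrary support the same bound holds with $np$ in place of $p$. To our knowledge no uniform logarithmic bound of this generality was known, with any coefficient.

The reason is that two nearby instances with opposite labels certify that the score is almost zero between them. Our algorithm makes such pairs do one of two things: they either halve the candidates or reveal a new zero. An analytic model has only a bounded number of independent zeros, so the second case contributes only an additive constant.

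The use of neighboring points with opposite majority votes comes from Nowak's generalized binary search for finite classes [Now11]. One label per component is the starting point of the graph algorithm of Dasarathy et al. [DNZ15], whose cost grows with the size of the boundary. Bressan et al. [BCL+22] combine labels with repeated seed queries under a convex hull margin. We count independent zeros with a variant of the eluder dimension [RV13].

Section 2 gives two general algorithms, including an explicit bound for linear and kernel classes. Section 3 treats analytic models and proves lower bounds, and Section 4 lists open problems.

## 2 General Theory

Let $X\subset\mathbb R^n$ be compact and let $F$ be a class of continuous functions on $X$. A function $f$ labels $x$ positive if $f(x)\ge0$ and negative otherwise. The target is $f^*\in F$, and $\|\cdot\|$ applied to functions is the supremum norm.

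Let $D$ be a distribution on $X$ with support $S$, called the smooth support in [Fri]. Every nonempty relatively open subset of $S$ has positive probability. The learner knows $F$ and $S$, but need not know $D$. It receives finitely many correctly labeled points of $S$, the *seeds*. It then watches an unlimited i.i.d. stream from $D$ and may request the label of any point it has seen. We count only these requests.

### 2.1 Large Margins and Clusters

**Definition 1** *A $\gamma$-cluster is a connected component of $\{x\in S:|f^*(x)|>\gamma\}$. It is seeded if it contains a seed. Let $L(\gamma)$ be the least $T$ for which some learner, for every target and every set of seeds, requests at most $T$ labels and with probability one returns a classifier that is correct at every point of every seeded $\gamma$-cluster.*

Following [Fri], the target has *margin constant* $A$ if $\Pr[|f^*(x)|\le\gamma]\le\gamma/A$ for all $\gamma>0$. The *sure sample complexity* $SSC(\epsilon)$ is the number of labels needed to reach error $\epsilon$ with probability one. If every $A\epsilon$-cluster is seeded, then a learner as in Definition 1 with $\gamma=A\epsilon$ errs only where $|f^*|\le A\epsilon$. Hence

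$$SSC(\epsilon)\le L(A\epsilon).\tag{1}$$

For a halfspace on a convex support there are at most two clusters, so this is essentially the seed assumption of [Fri]. From now on we bound $L(\gamma)$, which requires no assumption on the target.

**Definition 2** *$E(\delta,\gamma)$ is the greatest length of a sequence $(f_1,z_1),(f_2,z_2),\dots$ in $F\times X$ such that $|f_i(z_i)|>\gamma$ for all $i$ and $|f_i(z_j)|\le\delta$ for all $j<i$.*

This is an eluder dimension centered at the zero function, with two separate scales.

### 2.2 Applying Halving

We first reduce the problem to a finite one.

**Definition 3** *A $\delta$-mesh is a finite cover of $S$ by closed subsets $Q$, called cells, on each of which every $f\in F$ varies by at most $\delta$. Each cell carries a nonempty finite list $P_Q$ of its points. An $\eta$-bracket $b$ assigns $+$, $-$ or $?$ to each entry of each list, and assigns $?$ to at most an $\eta$ fraction of any one list. It fits $f$ if it agrees with the labels of $f$ wherever it is not $?$.*

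Suppose we have a $\delta$-mesh whose list entries have appeared in the stream, and $N$ $\eta$-brackets such that each $f\in F$ is fitted by one of them. Let $v\ge1$ bound the VC dimension of the classifiers. Choose an integer $M=O(v\eta^{-2}\log(v/\eta))$ with

$$1+\frac{v\ln(2M+1)}{\eta}\le\eta M .$$

Each round of the algorithm selects an ordered pair $(x,x')$. We say that $f$ *splits* the round if it labels $x$ positive and $x'$ negative.

**Active Halving Algorithm**

1. Make each seed a new one-point cell, and extend every bracket to it by its known label. Give every bracket weight 1.
2. Repeat the following round.
   - (a) In each cell $Q$ choose $x_Q\in P_Q$ at which $?$ has at most an $\eta$ fraction of the weight. The *vote* of $Q$ is $+$ if $+$ has at least as much weight at $x_Q$ as $-$ does, and is $-$ otherwise.
   - (b) Find a cell $Q$ voting $+$, a cell $Q'$ voting $-$, a point $z\in Q\cap Q'$, and an $f\in F$ consistent with all labels so far such that $|f(z)|>\gamma$. If there are none, go to step 3.
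   - (c) Put $x=x_Q$ and $x'=x_{Q'}$. Let $W_{st}$ be the fraction of the weight on brackets with $(b(x),b(x'))=(s,t)$. Label $x$ if $W_{++}\le W_{--}$, and label $x'$ otherwise.
   - (d) Set the weight of each bracket contradicting this label to zero. Halve the weight of each bracket with $(b(x),b(x'))=(+,-)$.
   - (e) If this round completes a block of $M$ rounds, *audit* the block. Choose at most $\eta M$ of its rounds so that every $f\in F$ splitting at least $\eta M$ rounds of the block splits a chosen one. Request the missing label of each chosen round.
3. Classify each point of $S$ by the vote of the first cell containing it.

**Theorem 4** *Let $0<\eta\le1/14$ and $E=E(\delta,\gamma)<\infty$. The Active Halving Algorithm is correct on every seeded $\gamma$-cluster, and the number of labels it requests is at most*

$$(1+16\eta)\big(\log_2N+M(E+1)\big).$$

**Proof:** Fix a bracket $b^*$ that fits $f^*$. Its weight never becomes zero, so the total weight is always positive. Step (a) is possible by averaging over $P_Q$.

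For step (e), Sauer's lemma shows that at most $(2M+1)^v$ subsets of a block arise as the set of rounds split by some $f$. Among any collection of subsets of size at least $\eta M$, some round belongs to at least an $\eta$ fraction. Greedy selection therefore hits all these large subsets within $1+v\ln(2M+1)/\eta\le\eta M$ steps.

*Correctness.* Suppose the algorithm has stopped, and let $\Gamma$ be a seeded cluster. Let $\Gamma_+$ and $\Gamma_-$ be the parts of $\Gamma$ covered by cells voting $+$ and $-$. They are closed in $\Gamma$ and cover it. They are disjoint, because a common point would satisfy step (b) with $f=f^*$. Since $\Gamma$ is connected, one of them is empty. The target has constant sign on $\Gamma$, and the cell of the seed votes for that sign. Thus every cell meeting $\Gamma$ votes correctly.

*Each round nearly halves the total weight.* Suppose $x$ is labeled, so $W_{++}\le W_{--}$. If the label is $-$, the survivors have $b(x)\in\{-,?\}$. Since $Q$ votes $+$, they carry at most $1/2+\eta$ of the weight. If the label is $+$, the fraction remaining is at most

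$$2\eta+W_{++}+\tfrac12W_{+-}\le2\eta+\tfrac12(W_{++}+W_{--}+W_{+-})\le\tfrac12+2\eta .$$

The case where $x'$ is labeled is symmetric. After $T$ rounds the total weight is at most $N(1/2+2\eta)^T$.

*The target splits few rounds.* Call a block *confirmed* if $f^*$ splits one of its audited rounds. From the $i$th confirmed block take one such round, and let $f_i,z_i$ be the function and point found in its step (b). Then $|f_i(z_i)|>\gamma$.

For $j<i$, both labels of the $j$th chosen round were known when $f_i$ was selected. Thus $f_i(x)\ge0>f_i(x')$ for the pair of that round. Since $z_j$ shares a cell with each of $x$ and $x'$, we get $|f_i(z_j)|\le\delta$. By Definition 2 there are at most $E$ confirmed blocks.

In every other complete block $f^*$ splits fewer than $\eta M$ rounds. Allowing for an incomplete block, $f^*$ splits at most $\eta T+M(E+1)$ of the first $T$ rounds.

The weight of $b^*$ is halved only in rounds split by $f^*$. Therefore

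$$2^{-\eta T-M(E+1)}\le N(1/2+2\eta)^T .$$

Since $\log_2(1+4\eta)\le6\eta$, this gives $(1-7\eta)T\le\log_2N+M(E+1)$. The audits add at most $\eta T$ labels, and $(1+\eta)/(1-7\eta)\le1+16\eta$. QED

Note that $E$ does not multiply $\log N$, and that the number of seeds does not appear.

### 2.3 Applying Convex Optimization

When $F$ is close to a linear space, connectivity can be combined directly with the center of gravity method used in [Fri]. This gives explicit constants on every support.

**Theorem 5** *Let $H$ be a $d$-dimensional space of continuous functions on $X$, let $0<\gamma\le1$, and put $\delta=\gamma/(100d)$. Suppose every $f\in F$ has $\|f\|\le1$ and is within $\delta$ of $H$. Then for every $D$,*

$$L(\gamma)\le4d\ln(200d/\gamma).$$

**Proof:** Maintain the convex body

$$K=\{g\in H:\|g\|\le2,\ \ y\,g(x)\ge-2\delta\text{ for every labeled }(x,y)\},$$

where $y=\pm1$ and the seeds are included. Let $c$ be its center of gravity and let $\omega(x)=\max_{g,g'\in K}(g(x)-g'(x))$. The set

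$$O=\{x\in S:|c(x)|<3\delta,\ \omega(x)>\gamma/2\}$$

is open in $S$. While it is nonempty, wait for a point in it and request its label. When it is empty, return the sign of $c$.

By Grünbaum's theorem [Grü60], the set $\{g:yg(x)\ge yc(x)\}$ contains at most $1-1/e$ of the volume of $K$. The rest of the updated body lies in a slab on which $g(x)$ varies by at most $5\delta$. For uniform $g\in K$, the density of $g(x)$ is at most $d/\omega(x)$. Indeed, $K$ contains two cones over any section, with total height $\omega(x)$. So the slab holds at most $10d\delta/\gamma=1/10$ of the volume, and each label multiplies the volume by less than $3/4$.

Choose $g^*\in H$ within $\delta$ of $f^*$. The body $K$ always contains the ball of radius $\delta$ about $g^*$. Thus after $T$ labels $(3/4)^T\ge(\delta/2)^d$, which gives the bound.

At termination, suppose $x\in S$ has $|f^*(x)|>\gamma$ and $|c(x)|<3\delta$. Then $\omega(x)\ge|g^*(x)-c(x)|>\gamma/2$, so $x\in O$, which is impossible. Hence $|c|\ge3\delta$ on each cluster, and $c$ has constant sign there. At a seed we have $yc(x)\ge-2\delta$, so that sign is correct. QED

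For example, let $F$ be the unit ball of the Gaussian kernel space with bandwidth $\sigma$, and let $X$ be the unit ball of $\mathbb R^n$. Truncating the usual monomial feature expansion at degree $k$ gives $d=\binom{n+k}{n}$ and error at most $(\sum_{j>k}\sigma^{-2j}/j!)^{1/2}$. Taking $k=O(\log(1/\gamma))$ yields $L(\gamma)=O(\log^{n+1}(1/\gamma))$ for every $D$, with a constant depending only on $n$ and $\sigma$.

## 3 Applications

An *analytic model* is a class $F=\{f(\theta,\cdot):\theta\in\Theta\}$, where $\Theta\subset\mathbb R^p$ is compact and $f$ is real analytic on a neighborhood of $\Theta\times X$. Examples include polynomial classifiers, and networks of fixed architecture built from sigmoid, tanh, softplus or softmax units, all with bounded weights.

Enlarging $\Theta$ and $X$ slightly, we may assume both are finite unions of closed boxes. To apply Theorem 4 we must bound $E$ and $N$.

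### 3.1 Independent zeros

**Lemma 6** *For every analytic model and every $\kappa>1$, the numbers $E(\gamma^\kappa,\gamma)$ are bounded over $0<\gamma\le1/2$.*

The proof adapts the almost finite generation of ideals in non-Archimedean analysis [Kie67]. Its first step is a factorization due to Denef and van den Dries [DD88].

**Proof:** Suppose not. Subsequences of the sequences in Definition 2 have the same property. By the pigeonhole principle, for each $k$ there is such a sequence of length $k$, at some scale $\gamma_k$, whose points $(\theta_i,z_i)$ lie in a set of diameter at most $1/k$. Passing to a subsequence in $k$, these sets converge to one point, which we take as the origin.

Pass to a nonprincipal ultrapower of $\mathbb R$, with finite elements $\mathcal O$ and infinitesimals $\mathfrak m$. We obtain $\gamma\in(0,1/2]$ and infinite sequences $\theta_i\in\mathfrak m^p$ and $z_i\in\mathfrak m^n$, where the superscripts denote tuples, such that

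$$|f(\theta_i,z_i)|>\gamma,\qquad|f(\theta_i,z_j)|\le\gamma^\kappa\quad(j<i).\tag{2}$$

The values $f(\theta_2,z_1)$ and $f(\theta_2,z_2)$ are infinitely close. So $\gamma-\gamma^\kappa$ is infinitesimal, and hence so is $\gamma$.

A convergent real power series can be evaluated at infinitesimal arguments. Let $R_p$ be the ring of functions $\mathfrak m^p\to\mathcal O$ of the form $\theta\mapsto G(\theta,a)$. Here $G(\theta,w)$ is a convergent series with any finite number of extra variables $w$, and $a$ is a tuple of infinitesimals. Note that $R_0=\mathcal O$.

*Step 1. Every nonzero $g\in R_p$ equals $c\,g_1$, where $c\in\mathcal O$ and $g_1=G_1(\theta,a')$ for a series with $G_1(\theta,0)\not\equiv0$.*

Write $g=G(\theta,a)$ and $G=\sum_\alpha G_\alpha(w)\theta^\alpha$. Rings of convergent series are Noetherian. So for some $\ell$, the $G_\alpha$ with $|\alpha|<\ell$ generate the ideal $\mathfrak a$ of all the coefficients. The sum of the terms with $|\alpha|\ge\ell$ lies in $\mathfrak a\cdot(\theta)^\ell$ modulo every power of the maximal ideal. By Krull's intersection theorem it lies in $\mathfrak a\cdot(\theta)^\ell$. Hence

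$$G=\sum_{|\alpha|<\ell}G_\alpha(w)\big(\theta^\alpha+H_\alpha(\theta,w)\big),\qquad H_\alpha\in(\theta)^\ell .$$

Let $c$ be a value $G_\alpha(a)$, $|\alpha|<\ell$, of largest absolute value. It is nonzero because $g$ is. Write $G_\alpha(a)/c=r_\alpha+e_\alpha$ with $r_\alpha$ real and $e_\alpha$ infinitesimal. Take

$$G_1=\sum_{|\alpha|<\ell}(r_\alpha+w'_\alpha)(\theta^\alpha+H_\alpha),\qquad a'=(a,e).$$

The part of $G_1(\theta,0)$ of degree below $\ell$ is $\sum r_\alpha\theta^\alpha$, and some $r_\alpha$ equals 1.

*Step 2. Let $I$ be a submodule of $R_p^r$ that contains $\gamma^sR_p^r$ for some real $s\ge0$. For every real $\sigma>0$ there is a finitely generated submodule $I_0\subset I$ with $\gamma^\sigma I\subset I_0$.*

We use induction on $p$. Since $\sigma$ is arbitrary, it is enough to prove the claim with a fixed multiple of $\sigma$. For a given $p$ it is also enough to treat $r=1$. The general case follows by induction on $r$, applying the claim to the image and kernel of the projection of $I$ onto its last coordinate.

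So let $I$ be an ideal, and let $t_0$ be the supremum of the real $t\ge0$ with $I\subset\gamma^tR_p$. Since $\gamma^s\in I$ and $\gamma$ is infinitesimal, $t_0\le s$. Choose $g\in I$ outside $\gamma^{t_0+\sigma}R_p$, and factor it as $g=cg_1$. Then $|c|>\gamma^{t_0+\sigma}$, and therefore

$$\gamma^{2\sigma}I\subset\gamma^{t_0+\sigma}R_p\subset cR_p .$$

If $p=0$ we may take $c=g$, and we are done.

Otherwise put $J=c^{-1}\gamma^{2\sigma}I$. This is an ideal of $R_p$, isomorphic to $I$ as a module, and it contains $\gamma^{2\sigma}g_1$ and $\gamma^{s+2\sigma}$. After a real linear change of the variables $\theta$, the series $G_1$ has finite order $q$ along the last $\theta$-axis. Call that variable $\zeta$. By the Weierstrass division theorem, every element of $R_p$ is congruent modulo $g_1$ to some $\sum_{j<q}h_j\zeta^j$ with $h_j\in R_{p-1}$.

The tuples $(h_j)$ for which this sum lies in $J+g_1R_p$ form a submodule of $R_{p-1}^q$ containing $\gamma^{s+2\sigma}R_{p-1}^q$. Apply the induction hypothesis to it, and lift the resulting generators to $J$ modulo $g_1$. We get a finitely generated ideal $J_0\subset J$ with $\gamma^\sigma J\subset J_0+g_1R_p$. Consequently

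$$\gamma^{3\sigma}J\subset J_0+\gamma^{2\sigma}g_1R_p\subset J .$$

The middle ideal is finitely generated. This proves the claim for $J$, and so for $I$.

*Step 3.* Let $I$ be the ideal generated by $\gamma^\kappa$ and all the functions $f(\cdot,z_j)$. Apply Step 2 with $\sigma<\kappa-1$. The ideal $I_0$ is contained in the ideal generated by $\gamma^\kappa$ and $f(\cdot,z_1),\dots,f(\cdot,z_k)$, for some $k$. Thus $\gamma^\sigma f(\cdot,z_{k+1})$ is an $R_p$-combination of these.

Evaluating at $\theta_{k+1}$ and using (2) gives $\gamma^{1+\sigma}\le C\gamma^\kappa$ with $C$ finite. This is impossible for infinitesimal $\gamma$. QED

### 3.2 Counting decision boundaries

A fine grid of parameters does not supply brackets. Where the score is nearly flat, a tiny change in $\theta$ can move the boundary a long way. We therefore cover the boundaries themselves.

Here *definable* means definable in the o-minimal structure of globally subanalytic sets. We use $C^1$ cell decomposition, the monotonicity theorem, definable choice and dimension theory, with their uniform finiteness bounds in definable families [Dri98, DM96]. We also use two counting facts.

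- **(C1)** A definable family of sets with $p$ parameters cuts out $O(k^p)$ subsets from any $k$ points [Bas10, JL10]. In particular its VC dimension is finite.
- **(C2)** Consider a definable family of subsets of $\mathbb R^m$ of dimension less than $m$. When any cube is divided into $k^m$ equal cubes, each member of the family meets $O(k^{m-1})$ of them [YC04].

Fact (C2) follows by induction on $m$. All but boundedly many grid hyperplanes meet the set in dimension less than $m-1$. A cube that meets the set only in its interior contains one of the boundedly many connected components.

**Lemma 7** *Let $U\subset\mathbb R^m$ be a finite union of closed cubes. Let $u:[0,1]^p\times U\to[-1,1]$ be definable and 1-Lipschitz in its second argument. For $0<\rho\le1$, the functions $u(\theta,\cdot)$ can be covered by $O(\rho^{-p})$ sets of diameter at most $\rho$ in the supremum norm. The constant is uniform when $u$ depends definably on further parameters.*

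No continuity in $\theta$ is assumed.

**Proof:** First let $p=1$ and call the parameter $s$. We construct a bounded definable function $\tau$ with

$$\|u(s,\cdot)-u(s',\cdot)\|\le|\tau(s)-\tau(s')|.\tag{3}$$

All choices will be definable, and all bounds uniform, in any further parameters.

Let $\Omega$ be the set of interior points of $[0,1]\times U$ near which $u$ is $C^1$. Its complement has dimension at most $m$. So for all but finitely many $s$, the slice $\Omega_s$ is dense in $U$. Also, for a dense set of $\xi\in U$, we have $(s,\xi)\in\Omega$ for all but finitely many $s$. Put

$$\lambda(s)=\sup_{\xi\in\Omega_s}|\partial_su(s,\xi)|.$$

Given a definable curve $\xi(s)\in\Omega_s$, let $\Psi(s)=(\xi(s),u(s,\xi(s)))$. The chain rule and the Lipschitz condition give

$$|\partial_su(s,\xi(s))|\le\|\Psi'(s)\|_1$$

at all but finitely many $s$. The coordinates of $\Psi$ are bounded and have boundedly many monotone pieces. So the integral of $\|\Psi'\|_1$ is bounded over any definable family of such curves.

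If $\lambda$ were infinite on an interval, we could choose curves with $|\partial_su|\ge B$, definably in $B$, and contradict this bound. Hence $\lambda$ is finite at all but finitely many $s$.

Now choose $\xi(s)$ with $|\partial_su(s,\xi(s))|\ge\lambda(s)/2$. Partition $[0,1]$ into boundedly many points and open intervals, so that on each interval $\Omega_s$ is dense, $\lambda$ is finite, and $\Psi$ is $C^1$ with monotone coordinates.

On such an interval $s\mapsto u(s,\xi)$ is continuous for every $\xi$, because each $\Omega_s$ is dense and $u$ is Lipschitz in $\xi$. For a dense set of $\xi$, its derivative is bounded by $\lambda\le2\|\Psi'\|_1$ except at finitely many points. Integrating, and then using density, we obtain (3) on the interval with $\tau=2\sum_i\pm\Psi_i$. The signs are chosen to make each term nondecreasing.

On the one-point pieces put $\tau=0$. Finally, add constants so that values of $\tau$ on different pieces differ by at least 2. This proves (3).

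We now use induction on $p$, the case $p=0$ being trivial. Write $\theta=(\theta',s)$ and construct $\tau(\theta',s)$ as above. Definably in $(\theta',t,\rho)$, choose $s_t(\theta')$ with $|\tau(\theta',s_t(\theta'))-t|\le\rho$, taking $s_t(\theta')=0$ if there is no such value.

By (3), each $u(\theta',s,\cdot)$ is within $2\rho$ of $u(\theta',s_t(\theta'),\cdot)$ for one of $O(1/\rho)$ fixed multiples $t$ of $\rho$. For each $t$, the latter functions form a family with $p-1$ parameters. By induction it is covered by $O(\rho^{1-p})$ sets of diameter $\rho$, uniformly in $t$ and $\rho$. This gives $O(\rho^{-p})$ sets of diameter $5\rho$, and we rescale $\rho$. QED

**Definition 8** *The support $S$ is regular if it is the union of finitely many images of a cube $[0,1]^m$ under definable Lipschitz maps, each of which sends every subcube onto a set with nonempty interior in $S$.*

Cubes, balls, spheres and convex polytopes are regular. The definition places no other condition on $D$, which need not have a density.

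**Lemma 9** *Fix an analytic model and $\eta>0$. For every $0<\delta\le1$, a learner can with probability one build a $\delta$-mesh from the stream, together with $N$ $\eta$-brackets fitting all of $F$, where*

*(a) $N=O(\delta^{-np})$ for every $S$, with a constant independent of $S$;*

*(b) $N=O(\delta^{-p})$ if $S$ is regular, with a constant that may depend on $S$.*

**Proof:** The functions in $F$ have a common Lipschitz constant.

For (a), cover $S$ by $O(\delta^{-n})$ closed balls centered in $S$, with radius a small multiple of $\delta$. Their intersections with $S$ are the cells. Wait for one stream point in each. Use as brackets the labelings of these points by $F$, and apply (C1).

For (b), place the cubes of Definition 8 at mutual distance at least 2. Call their union $U$ and the combined map $\varphi:U\to S$. Divide $U$ into cubes of side $r=\Theta(\delta)$, small enough that their images can serve as cells. Divide each of these into $k^m$ *small cubes*, where $k\ge4\sqrt m$ is a constant chosen below. For each small cube, wait for a stream point $\varphi(\xi)$ with $\xi$ in that cube. These points form the lists.

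Let $U_\theta^+$ and $U_\theta^-$ be the sets of $\xi$ for which $f(\theta,\cdot)$ labels $\varphi(\xi)$ positive and negative. Define

$$u(\theta,\xi)=\tfrac12\min\{1,\operatorname{dist}(\xi,U^-_\theta)\}-\tfrac12\min\{1,\operatorname{dist}(\xi,U^+_\theta)\}.$$

This function is definable and 1-Lipschitz in $\xi$. Where it is nonzero, its sign is the label. Put $\rho=\sqrt m\,r/k$. Rescale $\Theta$ into the unit cube and extend $u$ by zero. By Lemma 7, there are $O(\rho^{-p})$ parameters $\theta_b\in\Theta$ such that every $u(\theta,\cdot)$ with $\theta\in\Theta$ is within $\rho$ of some $u(\theta_b,\cdot)$.

At the entry $\varphi(\xi)$, let $b$ be the sign of $u(\theta_b,\xi)$ if $|u(\theta_b,\xi)|>\rho$, and $?$ otherwise. Then $b$ fits every $f(\theta,\cdot)$ for which $u(\theta,\cdot)$ is within $\rho$ of $u(\theta_b,\cdot)$.

If the value is $?$, both $U^+_{\theta_b}$ and $U^-_{\theta_b}$ have points within $3\rho$ of $\xi$. So their common boundary does too. These boundaries form a definable family of dimension less than $m$. Apply (C2) to the concentric cube of side $3r$ around a cube of side $r$. It shows that $O(k^{m-1})$ of the $k^m$ entries in the corresponding list are $?$, with a constant independent of $r$, $k$ and $\theta_b$. A sufficiently large constant $k$ makes this fraction at most $\eta$. QED

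### 3.3 Sure sample complexity

**Theorem 10** *Fix an analytic model with $p$ parameters and $n$ inputs, and fix $\nu>0$.*

*(a) There is a constant $C$ such that for every distribution and every $0<\gamma\le1/2$,*

$$L(\gamma)\le(1+\nu)\,np\log_2(1/\gamma)+C .$$

*(b) For each regular $S$ there is a constant $C$ such that for every distribution with support $S$ and every $0<\gamma\le1/2$,*

$$L(\gamma)\le(1+\nu)\,p\log_2(1/\gamma)+C .$$

*If the target has margin constant $A$, $A\epsilon\le1/2$, and every $A\epsilon$-cluster is seeded, then the same bounds with $\gamma=A\epsilon$ hold for $SSC(\epsilon)$.*

**Proof:** Choose $\eta\le1/14$ with $(1+16\eta)(1+\eta)\le1+\nu$, and put $\delta=\gamma^{1+\eta}$. By Lemma 6, $E(\delta,\gamma)$ is bounded independently of $\gamma$. By (C1), $M$ is a constant. Apply Theorem 4 to the mesh and brackets of Lemma 9. The last statement is (1). QED

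On a regular support the number of clusters is bounded independently of the target and of $\gamma$, by uniform finiteness. So a bounded number of well-placed seeds always suffices. If none are supplied, the cost of finding them is additive.

**Corollary 11** *Suppose the target has margin constant $A$, and put $\gamma=A\epsilon/2\le1/2$. Suppose all but $\epsilon/2$ of the probability of $\{|f^*|>\gamma\}$ lies in $\gamma$-clusters of probability at least $q$. Then a learner with no seeds reaches error $\epsilon$ with probability $1-\beta$ using*

$$\lceil q^{-1}\ln(1/(q\beta))\rceil+L(\gamma)$$

*labels.*

**Proof:** Label the first $\lceil q^{-1}\ln(1/(q\beta))\rceil$ stream points and use them as seeds. There are at most $1/q$ clusters of probability at least $q$, and each is missed with probability at most $q\beta$. If none is missed, the error is at most $\gamma/A+\epsilon/2=\epsilon$. QED

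### 3.4 Lower bounds

Let $D$ be uniform on $[0,1]\times[-1,1]$, with seeds $(0,1)$ and $(0,-1)$. Consider targets $f(x,t)=t-g(x)$, where $g$ is continuous and $|g|\le1/2$. Each has margin constant 1, and for $\gamma<1/2$ each has exactly two clusters, both seeded. Two such targets disagree with probability $\frac12\int|g-g'|$.

**Theorem 12** *In this setting, consider a learner that requests at most $T$ labels and reaches error $\epsilon$ with probability at least $1/2$ on every target in the class. As $\epsilon\to0$:*

*(a) for each $p$ there is an analytic model with $p$ parameters that requires $T\ge p\log_2(1/\epsilon)-O(1)$;*

*(b) ReLU networks with four hidden units and bounded weights require $T=\Omega(\epsilon^{-1/2})$;*

*(c) there is a $C^\infty$ model with two parameters in a compact set that requires $T\ge\exp(\Omega(\sqrt{\log(1/\epsilon)}))$;*

*(d) for each $\epsilon$ there is a kernel, with features and target weights of norm at most $\sqrt2$, that requires $T=\Omega(1/\epsilon)$.*

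**Proof:** For (a), let $g$ range over polynomials of degree less than $p$ with coefficients of absolute value at most $1/(2p)$. By equivalence of norms, there are $\Omega(\epsilon^{-p})$ targets at pairwise distance greater than $2\epsilon$. Once the stream and the learner's coins are fixed, there are at most $2^T$ outputs. Each is accurate for at most one of these targets. Averaging over the targets gives the bound.

For the other parts, suppose the class contains $k$ functions $g_i$ that are nonzero on disjoint sets and satisfy $\int|g_i|>2\epsilon$. Fix the stream and coins, and run the learner for at most $T$ requests on the labels of $g=0$. Each request distinguishes at most one $g_i$ from $0$. All other $g_i$ produce this same run, whose output is accurate for at most one of them. The average success probability is at most $(T+1)/k$, so $T\ge k/2-1$.

For (b), take tents $g(x)=\max\{0,h-|x-a|\}$ with $h=2\sqrt\epsilon$. A tent uses three ReLU units, and $t$ uses a fourth. There are $\Omega(1/h)$ disjoint tents, each with integral $4\epsilon$.

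For (c), fix a smooth nonnegative bump $\psi$ supported on $[-1,1]$ with maximum $1/2$. Take $g(x)=e^{-(\ln h)^2}\psi((x-a)/h)$, with $g=0$ for $h\le0$. This is jointly smooth in $(a,h,x)$. For $h=\exp(-\frac12\sqrt{\ln(1/\epsilon)})$ and small $\epsilon$, there are $\Omega(1/h)$ disjoint bumps with integral greater than $2\epsilon$.

For (d), take $k=\Theta(1/\epsilon)$ disjoint bumps $g_i$ of height $1/2$ and integral greater than $2\epsilon$. Use the features $(t,g_1(x),\dots,g_k(x))$. QED

Thus the coefficient in Theorem 10(b) is optimal in general, and analyticity cannot be replaced by infinite differentiability. Part (d) bears on the last question of [Fri]. Bounded norms, a margin constant and seeds do not by themselves give dimension-free exponential savings for kernels.

### 3.5 Some algorithmic comments

Our bounds concern labels only. The Active Halving Algorithm enumerates brackets and searches over $F$, and we make no claim that it is efficient. The constant in Lemma 6 comes from a compactness argument. It may be very large, and we have no estimate of it in terms of the size of a network. When the model is close to a linear space of moderate dimension, Theorem 5 is the explicit alternative.

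The Active Halving Algorithm collects all its unlabeled data before requesting any label. If $D$ has a density bounded below on a cube, the expected pool size is polynomial in $1/\gamma$ for a fixed model, with degree proportional to $n$. For general $D$ the wait is finite with probability one, but has no uniform bound.

## 4 Conclusions

For analytic models with a large margin, active learning separates into two tasks. The first is to find the clusters, which can be expensive. The second is to learn their boundaries. On a known regular support the second task costs asymptotically at most one label per parameter bit, uniformly over targets and with probability one. On any known support its cost is still logarithmic.

Several questions remain. We do not know whether the factor $n$ in Theorem 10(a) is needed. Effective bounds on the additive constant for particular architectures would show at what accuracy the logarithmic term takes over. Finally, our audits rely on correct labels, so the agnostic problem raised in [Fri] is not addressed here.
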